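# An Area Law for Feasible Distributed Resource Allocation with Noisy Computation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The resource allocation algorithm of Cheng and Langbort conserves the total resource exactly when only computation noise is present. We ask how much the total held by a *part* of the network fluctuates. For symmetric weights, smooth strongly convex costs and small, slowly varying steps, we prove an area law. After a transient, the variance of the amount held by any group of agents is comparable to the step size times the weight of the links leaving the group. The constants do not depend on the network and are sharp in the limit of small steps. The law holds for i.i.d. Gaussian noise. For Laplacian weights and costs with Lipschitz second derivatives, it holds for any i.i.d. noise with sufficiently many moments. It is false under finite variance alone, even on a ring.

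**Keywords:** distributed resource allocation, stochastic approximation, large networks, hyperuniformity.

## 1. INTRODUCTION

A resource allocation algorithm is called feasible if each of its iterates distributes exactly the available amount. Xiao and Boyd (2006) gave such an algorithm using only exchanges between neighbors. Cheng and Langbort adapted it to noisy networks and observed that the two kinds of noise act differently. Communication noise makes the total drift, whereas computation noise leaves it with zero variance.

That observation concerns a single group of agents, the whole network. An allocation that is implemented while the algorithm runs also loads smaller groups, such as the sensors sharing a gateway. How much does computation noise disturb the amount $x_S=\sum_{i\in S}x_i$ held by a group $S$?

Every agent contributes its own error, so one might expect a variance proportional to $|S|$. Under the assumptions of Section 1.1 and a tail condition on the noise, we show instead that after a transient

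$$\frac{\sigma^2\gamma_k}{2u}\operatorname{cut}(S)\ \lesssim\ \operatorname{Var}x_S(k)\ \lesssim\ \frac{\sigma^2\gamma_k}{2\ell}\operatorname{cut}(S).$$

Here $\operatorname{cut}(S)$ is the weight of the links leaving $S$, $\sigma^2$ is the noise variance, $\gamma_k$ is the step, and $[\ell,u]$ contains the curvatures of the costs. The omitted factors tend to one, uniformly over networks, as the steps become small and slowly varying and the transient dies out. On a ring, a million consecutive agents thus fluctuate in total about as much as a single agent.

For identical quadratic costs this is an eigenvalue computation. In general it does not follow from the usual linearization. An error of order $\gamma_k^2$ per agent in the covariance could contribute $\gamma_k^2|S|$, which overwhelms $\gamma_k\operatorname{cut}(S)$ for a large group. The linear prediction can in fact be wrong: we construct a smooth cost and a noise of finite variance for which the law fails at arbitrarily small steps.

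Section 2 collects tools, and Section 3 studies the response of the algorithm to perturbations. Section 4 contains the area law (Theorems 8 and 10) and the contrasting effect of communication noise. Section 5 gives examples, including the counterexample (Theorem 12), and Section 6 concludes.

### 1.1 Problem Formulation

Agents $1,\dots,n$, with $n\ge2$, minimize $F(x)=\sum_i f_i(x_i)$ subject to $\mathbf 1'x=c$, where a prime on a vector or matrix denotes transposition. From a deterministic feasible $x(0)$ they run

$$x(k+1)=x(k)-\gamma_k\Big(W\big(\nabla F(x(k))+v(k)\big)+v_c(k)\Big),\tag{1}$$

where $v$ is the computation noise and $v_c$ the communication noise. The following assumptions hold unless we say otherwise.

**Assumption 1.** $W=[w_{ij}]$ is symmetric and positive semidefinite, with kernel spanned by $\mathbf 1$. Its nonzero eigenvalues lie in $[\lambda,\Lambda]$, where $\lambda>0$.

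We call $W$ a *Laplacian* if also $w_{ij}\le0$ for $i\ne j$. In all cases we define

$$\operatorname{cut}(S)=\mathbf 1_S'W\mathbf 1_S=-\sum_{i\in S,\,j\notin S}w_{ij}.$$

**Assumption 2.** Each $f_i$ is twice continuously differentiable, and $0<\ell\le f_i''\le u$.

**Assumption 3.** The steps are positive and nonincreasing, and for some $\delta\le1/4$,

$$\gamma_0u\Lambda\le\delta,\qquad \frac1{\gamma_{k+1}}-\frac1{\gamma_k}\le\delta\ell\lambda\quad\text{for all }k.$$

**Assumption 4.** The $v_i(k)$ are independent copies of a centered variable $\nu$ with variance $\sigma^2\in(0,\infty)$, and $v_c=0$.

Cheng and Langbort require only strict convexity, but the costs they simulate satisfy Assumption 2 and have Lipschitz second derivatives. Assumption 3 allows constant steps. For large $k_0$ it also allows the Robbins–Monro steps $b(k+k_0)^{-\rho}$, either with $1/2<\rho<1$, or with $\rho=1$ and $b\ge1/(\delta\ell\lambda)$.

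For a horizon $K$ we write $t_K=\sum_{k<K}\gamma_k$ and

$$c_+=\frac1{2(1-\delta)\ell},\qquad c_-=\frac{\big(1-4\delta-2e^{-\ell\lambda t_K}\big)_+^2}{2u}.$$

The transient mentioned above lasts until $\ell\lambda t_K$ is large. It affects only the lower bounds.

### 1.2 Previous Work

For a fixed problem, the asymptotic covariance of stochastic approximation is that of its linearization (Fabian, 1968). Recent work quantifies the Gaussian approximation (Wang et al., 2026; Haque et al., 2026; Zhang and Xie, 2026). An area law needs a *relative* error bound that holds in every direction and depends on neither the dimension nor the spectral gap. Theorem 10 gives such a bound for (1), and we know of no earlier one.

On a lattice, (1) discretizes a nonlinear diffusion driven by the Laplacian of white noise. Hexner and Levine (2017) found that such noise suppresses large-scale density fluctuations, a property called hyperuniformity. Formula (2) below is the graph version of their linear calculation. Hazra et al. (2024) obtain exact results for particular mass transport models, and Maire and Chaix (2025) treat the nonlinear equation by linearizing it. Our bounds apply to the nonlinear recursion itself, on arbitrary graphs and with a different cost at each node.

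Combining Gaussian variance inequalities with estimates on a linearized equation is an established method (Naddaf and Spencer, 1997). The closest instance is Otto and Weber (2015), who use $H^{-1}$ contraction for a one-dimensional nonlinear diffusion with nonconservative white noise. Our Lemma 7(i) is a discrete counterpart of their $L^2$ estimate. The main new ingredient here is Lemma 9, which handles noise with no Poincaré inequality, such as discrete or heavy-tailed noise. The counterexample uses the random walk control of Gurel-Gurevich et al. (2014).

## 2. PRELIMINARIES

Suppose that $f_i(x)=ax^2/2$ for all $i$ and that the step is a constant $\gamma$. Diagonalizing $W$ gives

$$\lim_{k\to\infty}\operatorname{Cov}x(k)=\frac{\sigma^2\gamma}{a}\,W(2I-\gamma aW)^{-1}.\tag{2}$$

The choices $a=\ell$ and $a=u$ show that the limiting constants $1/(2\ell)$ and $1/(2u)$ cannot be improved.

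For other costs we use the following two lemmas. Norms are Euclidean or the induced operator norms, and $e_\alpha$ denotes a coordinate vector.

**Lemma 5.** Let $\Psi$ be a $C^1$ Lipschitz function of a finite family $v=(v_\alpha)$ of independent, centered, square-integrable variables.

(i) $\operatorname{Var}\Psi\ge\sum\operatorname{Var}(v_\alpha)(\mathbb E\,\partial_\alpha\Psi)^2$, where the sum is over any set of Gaussian coordinates.

(ii) If all coordinates are $N(0,\sigma^2)$ and $\|\nabla\Psi\|^2\le C$, then $\operatorname{Var}\Psi\le C\sigma^2$ and $\mathbb P(|\Psi-\mathbb E\Psi|\ge t)\le2e^{-t^2/(2C\sigma^2)}$.

(iii) Let all coordinates be distributed as $\nu$. Suppose that $h$ is nondecreasing and that $\mathbb E\sum_\alpha(\partial_\alpha\Psi(v+se_\alpha))^2\le h(|s|)$ for all $s\in\mathbb R$. Then $\operatorname{Var}\Psi\le8\,\mathbb E[\nu^2h(2|\nu|)]$.

*Proof.* Part (i) is Bessel's inequality with Gaussian integration by parts. Part (ii) consists of the Gaussian Poincaré and concentration inequalities (Boucheron et al., 2013).

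For (iii), let $v^\alpha$ be $v$ with $v_\alpha$ replaced by an independent copy $\tilde v_\alpha$. The Efron–Stein inequality (same reference) and symmetry give

$$\operatorname{Var}\Psi\le\frac12\sum_\alpha\mathbb E\big(\Psi(v^\alpha)-\Psi(v)\big)^2\le\sum_\alpha\mathbb E\Big[\big(\Psi(v^\alpha)-\Psi(v)\big)^2;\ |v_\alpha|\le|\tilde v_\alpha|\Big].$$

On the indicated event, Cauchy–Schwarz bounds the square by

$$2|\tilde v_\alpha|\int_{|s|\le2|\tilde v_\alpha|}\big(\partial_\alpha\Psi(v+se_\alpha)\big)^2\,ds.$$

Drop the event, use the independence of $\tilde v_\alpha$ and $v$, and sum over $\alpha$. □

Let $\operatorname{row}(Y)$ and $\operatorname{col}(Y)$ be the largest norms of a row and of a column of $Y$. The next bound is a form of Schur's inequality for entrywise products.

**Lemma 6.** If $|B_{\beta\alpha}|\le|Y_{\beta\alpha}||Z_{\beta\alpha}|$ for all entries, then $\|B\|\le\operatorname{row}(Y)\operatorname{col}(Z)$.

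*Proof.* By Cauchy–Schwarz, $|\xi'B\eta|^2\le\big(\sum_{\beta,\alpha}\xi_\beta^2Y_{\beta\alpha}^2\big)\big(\sum_{\beta,\alpha}\eta_\alpha^2Z_{\beta\alpha}^2\big)$. □

## 3. LINEARIZED ALGORITHM

Fix $K$ and let $\mathcal I=\{1,\dots,n\}\times\{0,\dots,K\}$. For $a\in[\ell,u]^{\mathcal I}$ put $A_k=\operatorname{diag}(a_{1,k},\dots,a_{n,k})$. Let $J(a)$ be the linear map $\eta\mapsto y$ on $\mathbb R^{\mathcal I}$ defined by

$$y(0)=0,\qquad y(k+1)=y(k)-\gamma_kW\big(A_ky(k)+\eta(k)\big).\tag{3}$$

Write $X(v)\in\mathbb R^{\mathcal I}$ for the trajectory of (1), and set $a(v)_{i,k}=f_i''(x_i(k))$. The Jacobian of $X$ is then $J(a(v))$. A change of coefficients in (3) can be moved into the input, so

$$J(\tilde a)=J(a)\big(I+\operatorname{diag}(\tilde a-a)J(\tilde a)\big).\tag{4}$$

**Lemma 7.** Let $\kappa=\sqrt{\gamma_0\Lambda/\ell}$.

(i) $\|J(a)\|\le3/\ell$ and $\operatorname{col}(J(a))\le\kappa$.

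(ii) For $\phi\in\mathbb R^n$, define $\zeta=\zeta(a)$ by $\phi'y(K)=\langle\zeta,\eta\rangle$, and let $D=\gamma_K\phi'W\phi$. Then $\|\zeta\|^2\le c_+D$. In particular, $\operatorname{row}(J(a))\le\kappa$.

(iii) If $a$ is random, with any distribution, then $\|\mathbb E\zeta\|^2\ge c_-D$.

*Proof.* (i) Let $W^+$ be the pseudoinverse of $W$. Put $V_0=0$ and $V_k=y(k)'W^+y(k)/\gamma_{k-1}$. Since $y(k)\perp\mathbf 1$, we have, omitting the argument $k$,

$$V_{k+1}=\frac{y'W^+y}{\gamma_k}-2y'(A_ky+\eta)+\gamma_k(A_ky+\eta)'W(A_ky+\eta).$$

By Assumption 3, the first term is at most $V_k+\delta y'A_ky$, and the last is at most $2\delta y'A_ky+\|\eta\|^2/(2u)$. Hence

$$V_{k+1}\le V_k-y'A_ky-2y'\eta+\|\eta\|^2/(2u).\tag{5}$$

Summing over $0\le k\le K$ gives $\ell\|y\|^2\le2\|y\|\|\eta\|+\|\eta\|^2/(2\ell)$ in $\mathbb R^{\mathcal I}$. Thus $\|y\|\le3\|\eta\|/\ell$.

For the input $\eta=e_{(i,k)}$, the response vanishes up to time $k$, and $V_{k+1}=\gamma_kw_{ii}$. So (5) gives

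$$\ell\sum_{m\ge j}\|y(m)\|^2\le V_j\le\gamma_k\Lambda\qquad(j>k),\tag{6}$$

which bounds the columns.

(ii) Transposing (3), we find $\zeta(K)=0$ and, for $k<K$,

$$\phi_K=\phi,\qquad\zeta(k)=-\gamma_kW\phi_{k+1},\qquad\phi_k=\phi_{k+1}+A_k\zeta(k).\tag{7}$$

Put $N_k=\zeta(k)'A_k\zeta(k)$, and note that $N_k\ge\ell\lambda\gamma_k^2\,\phi_{k+1}'W\phi_{k+1}$.

Use tildes for the same objects built from a second field $\tilde a$, and set $D_k=\gamma_k\phi_k'W\tilde\phi_k$, so that $D_K=D$. Expanding (7) gives

$$D_{k+1}-D_k=\zeta(k)'(A_k+\tilde A_k)\tilde\zeta(k)-\gamma_k\zeta(k)'A_kW\tilde A_k\tilde\zeta(k)-(\gamma_k-\gamma_{k+1})\phi_{k+1}'W\tilde\phi_{k+1}.$$

We have $\gamma_ku\Lambda\le\delta$ and $\gamma_k-\gamma_{k+1}\le\delta\ell\lambda\gamma_k^2$. Each of the last two terms is therefore at most $\delta(N_k\tilde N_k)^{1/2}$ in modulus, and

$$\big|D_{k+1}-D_k-\zeta(k)'(A_k+\tilde A_k)\tilde\zeta(k)\big|\le2\delta(N_k\tilde N_k)^{1/2}.\tag{8}$$

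For $\tilde a=a$ this yields $D_{k+1}-D_k\ge2(1-\delta)N_k$. Hence

$$\ell\|\zeta\|^2\le\sum_kN_k\le\bar D:=\frac{D}{2(1-\delta)}.\tag{9}$$

The row bound follows by taking $\phi=e_i$ at each horizon up to $K$.

(iii) For $\tilde a=a$ we also have $D_{k+1}-D_k\ge N_k\ge\ell\lambda\gamma_kD_{k+1}$, so $D_0\le e^{-\ell\lambda t_K}D$. By Cauchy–Schwarz, this bound on $D_0$ holds for every pair $a,\tilde a$.

Take $\tilde a\equiv u$, so that $\tilde\zeta$ is deterministic. Since $\zeta(k)'A_k\tilde\zeta(k)\le(N_k\tilde N_k)^{1/2}$, summing (8) and using (9) gives

$$u\langle\zeta,\tilde\zeta\rangle\ge(1-e^{-\ell\lambda t_K})D-(1+2\delta)\bar D\ge\big(1-4\delta-2e^{-\ell\lambda t_K}\big)\bar D.$$

Take expectations and apply Cauchy–Schwarz, using $\|\tilde\zeta\|^2\le\bar D/u$ and $\bar D\ge D/2$. □

## 4. PROPERTIES

### 4.1 Gaussian Computation Noise

**Theorem 8.** Let Assumptions 1–4 hold with $\nu$ Gaussian. Then for every $K$,

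$$c_-\sigma^2\gamma_KW\ \preceq\ \operatorname{Cov}x(K)\ \preceq\ c_+\sigma^2\gamma_KW.$$

Moreover, for every nonempty proper subset $S$ and every $t>0$,

$$\mathbb P\big(|x_S(K)-\mathbb Ex_S(K)|\ge t\big)\le2\exp\Big(-\frac{t^2}{2c_+\sigma^2\gamma_K\operatorname{cut}(S)}\Big).$$

*Proof.* The gradient of $\phi'x(K)$ with respect to $v$ is $\zeta(a(v))$. Combine Lemma 7(ii),(iii) with Lemma 5(i),(ii). □

There is no restriction on $\sigma$, so the iterates may range over regions where the costs are far from quadratic.

### 4.2 General Computation Noise

In this subsection we assume that every $f_i''$ is $M$-Lipschitz. We put

$$r=\sqrt{u/\ell},\qquad\mu=\frac{3M\kappa}{\ell},\qquad G(t)=\begin{cases}(1+t)^{10+4r}&\text{if $W$ is a Laplacian,}\\ e^t&\text{otherwise.}\end{cases}$$

Lemma 5(iii) evaluates each partial derivative at a different point. We must therefore control the matrix $T(s)$ whose column $\alpha$ is

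$$\partial_\alpha X(v+se_\alpha)=J\big(a(v+se_\alpha)\big)e_\alpha.$$

Each column solves (3) with its own coefficients, so Lemma 7 does not directly bound $\|T(s)\|$.

**Lemma 9.** For all $v\in\mathbb R^{\mathcal I}$ and $s\in\mathbb R$, the matrix

$$B(s)_{\beta\alpha}=\big(a(v+se_\alpha)_\beta-a(v)_\beta\big)\,T(s)_{\beta\alpha}$$

satisfies $T(s)=J(a(v))(I+B(s))$ and $1+\|B(s)\|\le G(\mu|s|)$.

*Proof.* The identity is (4), applied to each column. We treat $s>0$, the other sign being identical.

Let $P(t)=\int_0^tT(\tau)\,d\tau$, whose column $\alpha$ is $X(v+te_\alpha)-X(v)$. The Lipschitz condition gives $|B(t)_{\beta\alpha}|\le M|P(t)_{\beta\alpha}||T(t)_{\beta\alpha}|$. Lemma 7(i) and the identity give

$$\operatorname{col}(T(t))\le\kappa,\qquad\operatorname{col}(P(t))\le\kappa t,\qquad\operatorname{row}(P(t))\le\|P(t)\|\le\frac3\ell\int_0^t(1+\|B\|).\tag{10}$$

By Lemma 6, $\|B(t)\|\le\mu\int_0^t(1+\|B\|)$. Gronwall's inequality yields $1+\|B(s)\|\le e^{\mu s}$.

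Now let $W$ be a Laplacian, and put $L=(1+\mu s)^{8+4r}$. Call the entry with column $(i,k)$ and row $(p,j)$ *near* if $\gamma_k\ell\Lambda(j-k-1)<L$, and *far* otherwise. Entries with $j\le k$ vanish. We split $T=T_{\rm near}+T_{\rm far}$ accordingly and claim that, for every $t$,

$$\operatorname{col}(T_{\rm far}(t))\le\frac{\kappa}{1+\mu s},\qquad\operatorname{row}(T_{\rm near}(t))\le4\kappa rL.\tag{11}$$

Assume (11), and apply Lemma 6 to the near and far parts of $B$ separately. Since $4M\kappa^2r=\frac43\mu\sqrt{\gamma_0u\Lambda}\le\mu$, we obtain from (10), for $t\le s$,

$$\|B(t)\|\le\mu sL+\frac{\mu}{1+\mu s}\int_0^t(1+\|B\|).$$

Gronwall's inequality now gives

$$1+\|B(s)\|\le(1+\mu sL)\,e^{\mu s/(1+\mu s)}\le(1+\mu s)^2L=G(\mu s).$$

It remains to prove (11). Column $(i,k)$ of $T(t)$ has the form $y(j)=-\gamma_kWh(j)$ for $j>k$, where

$$h(k+1)=e_i,\qquad h(j+1)=(I-\gamma_jA_jW)h(j),$$

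and the $A_j$ depend on the column.

*Far entries.* With $V_j$ as in (6), put

$$z_j=Wh(j),\qquad E_j=h(j)'z_j,\qquad\theta_j=\frac{V_j}{\gamma_k\Lambda}=\frac{\gamma_kE_j}{\gamma_{j-1}\Lambda},\qquad d_j=\frac{\gamma_{j-1}\,z_j'A_jz_j}{E_j}.$$

Here $E_j>0$, because $We_i\neq0$ and each $I-\gamma_jWA_j$ is invertible. By (5) and (6), $\theta_{k+1}\le1$ and $\theta_{j+1}\le(1-d_j)\theta_j$. Hence $\exp\big(\sum_{k<m<j}d_m\big)\le1/\theta_j$.

From $E_j\le\|h(j)\|\|z_j\|$ and $\|A_jz_j\|\|z_j\|\le r\,z_j'A_jz_j$ we get $\|h(j+1)\|\le(1+rd_j)\|h(j)\|$. From $d_j\ge\gamma_{j-1}\ell\lambda$ and Assumption 3 we get $\gamma_{j-1}/\gamma_j\le1+d_j$. Taking products,

$$\|h(j)\|\le\theta_j^{-r},\qquad\gamma_{j-1}\ge\theta_j\gamma_k.$$

Thus $E_j\ge\Lambda\theta_j^2$ and $\|z_j\|\ge\Lambda\theta_j^{2+r}$. Inserting this in (5) gives

$$\theta_j-\theta_{j+1}\ge\gamma_k\ell\Lambda\,\theta_j^{4+2r}.$$

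Since $\theta_j$ is nonincreasing, summation yields $\gamma_k\ell\Lambda(j-k-1)\theta_j^{4+2r}\le1$. At the first far time we therefore have $\theta_j\le(1+\mu s)^{-2}$, and (6) gives the first bound in (11).

*Near entries.* The matrix $\Pi=I-W/\Lambda$ is stochastic. The matrix $I-\gamma_mA_mW$ describes a walker that, when at node $p$, makes a $\Pi$-move with probability $\gamma_m\Lambda a_{p,m}$ and otherwise waits. So $h_p(j)$ is the probability that a walker started at $p$ is at $i$ after the steps $m=j-1,\dots,k+1$.

Realize all these walkers from one $\Pi$-path started at $p$ and independent uniform variables $U_m$. A walker advances along the path when $U_m$ is below its current moving probability. Whatever its coefficients, it makes at most $N=\#\{m:U_m\le\gamma_k\Lambda u\}$ moves, and $\mathbb EN\le r^2L$ for near $(j,k)$.

It follows that $0\le h_p(j)\le\pi_{pi}$, where $\pi_{pi}$ is the probability that the path visits $i$ within $N$ moves. This bound does not depend on the coefficients, and

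$$\sum_i\pi_{pi}^2\le\sum_i\pi_{pi}\le1+\mathbb EN\le2r^2L.$$

Each row of $W$ has absolute sum at most $2\Lambda$. By the triangle inequality,

$$\sum_iT(t)_{(p,j),(i,k)}^2\le8\gamma_k^2\Lambda^2r^2L.$$

Fix $j$, and let $k_1$ be the smallest $k<j$ with $(j,k)$ near. The steps $\gamma_k$ over all such $k$ sum to at most $\gamma_{k_1}(j-k_1)\le2L/(\ell\Lambda)$. Summing the last display over $k$ therefore gives at most $16\kappa^2r^2L^2$, which is the second bound in (11). □

We can now prove the main result. It compares (1) with a linear recursion driven by the same noise.

**Theorem 10.** Let Assumptions 1–4 hold, and let each $f_i''$ be $M$-Lipschitz. Suppose that

$$Q=8\,\mathbb E\big[\nu^2G(2\mu|\nu|)^2\big]<\infty,$$

which for a Laplacian $W$ holds whenever $\mathbb E|\nu|^{22+8r}<\infty$. Define $\varepsilon\ge0$ by

$$\sigma^2\varepsilon^2=2\mu^2Q^2+16\,\mathbb E\big[\nu^2\big(G(2\mu|\nu|)-1\big)^2\big].$$

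Then the following hold for every $K$.

(i) $\operatorname{Cov}x(K)\preceq c_+Q\gamma_KW$.

(ii) Let $y$ solve (3) with input $v$ and the deterministic coefficients $A_k=\mathbb E\nabla^2F(x(k))$. Then for every $\xi\in\mathbb R^{\mathcal I}$,

$$\operatorname{Var}\langle\xi,X-y\rangle\le\varepsilon^2\operatorname{Var}\langle\xi,y\rangle.$$

(iii) $(1-\varepsilon)_+^2\,c_-\sigma^2\gamma_KW\ \preceq\ \operatorname{Cov}x(K)\ \preceq\ (1+\varepsilon)^2c_+\sigma^2\gamma_KW$.

*Proof.* Write $a=a(v)$. For $\Psi=\langle\xi,X\rangle$, the vector of displaced derivatives in Lemma 5(iii) is

$$T(s)'\xi=(I+B(s))'J(a)'\xi.$$

Lemmas 5 and 9 therefore give

$$\operatorname{Var}\langle\xi,X\rangle\le Q\sup_{\tilde a\in[\ell,u]^{\mathcal I}}\|J(\tilde a)'\xi\|^2.$$

With Lemma 7(ii), this proves (i). It also shows that $\operatorname{Var}X_\beta\le Q\kappa^2$, and hence

$$\operatorname{Var}a_\beta\le M^2Q\kappa^2\qquad\text{for all }\beta\in\mathcal I.\tag{12}$$

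Let $\bar a=\mathbb Ea$ and $\bar\zeta=J(\bar a)'\xi$. Then $y=J(\bar a)v$ and $\operatorname{Var}\langle\xi,y\rangle=\sigma^2\|\bar\zeta\|^2$. Applying (4) around $\bar a$ to each column gives

$$T(s)-J(\bar a)=J(\bar a)\big(B(s)+\operatorname{diag}(a-\bar a)T(s)\big).$$

The displaced derivatives of $\langle\xi,X-y\rangle$ thus form the vector

$$B(s)'\bar\zeta+T(s)'\operatorname{diag}(a-\bar a)\bar\zeta.$$

Now $\bar\zeta$ is deterministic, and $\|T(s)\|\le3G(\mu|s|)/\ell$ for every $v$. By (12), the expected squared norm of this vector is at most

$$\Big(2\big(G(\mu|s|)-1\big)^2+2\mu^2Q\,G(\mu|s|)^2\Big)\|\bar\zeta\|^2.$$

Lemma 5(iii) gives (ii).

Finally, Lemma 7(ii),(iii) applied to $\bar a$ place $\operatorname{Var}\phi'y(K)$ between $c_-\sigma^2D$ and $c_+\sigma^2D$. Part (iii) follows from (ii) and the triangle inequality for standard deviations. □

To see the size of $\varepsilon$, suppose that $Q$ is finite at some value $\mu_0>0$ of $\mu$. Convexity gives $G(2\mu|\nu|)-1\le(\mu/\mu_0)G(2\mu_0|\nu|)$ for $\mu\le\mu_0$. Since $\mu\le3M\sqrt{\delta/(u\ell^3)}$, we get $\varepsilon=O(\sqrt\delta)$, with a constant that depends only on $\ell$, $u$, $M$ and the law of $\nu$. Part (ii) covers every linear statistic of the trajectory, including time averages.

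### 4.3 Communication Noise

Under communication noise the role of the cut is reversed: a small cut eventually forces large fluctuations.

**Proposition 11.** Keep Assumptions 1–4, except that the entries of $v_c$ are independent centered Gaussians, independent of $v$, with variances at least $\sigma_c^2$. Then for every nonempty proper subset $S$,

$$\operatorname{Var}x_S(K)\ge\frac{\sigma_c^2\gamma_K|S|}{4}\min\Big\{t_K,\ \frac{|S|}{4u\operatorname{cut}(S)}\Big\}.$$

*Proof.* Use (7) with $\phi=\mathbf 1_S$ and the Hessians along the trajectory. The gradient of $x_S(K)$ with respect to $v_c(k)$ is $-\gamma_k\phi_{k+1}$. Expanding (7) gives

$$\phi_{k+1}'W\phi_{k+1}-\phi_k'W\phi_k\ge\frac{N_k}{\gamma_k}\ge\frac{\|\phi_{k+1}-\phi_k\|^2}{u\gamma_k}.$$

By Cauchy–Schwarz, $\|\phi_{k+1}-\mathbf 1_S\|^2\le u(t_K-t_{k+1})\operatorname{cut}(S)$. Hence $\|\mathbb E\phi_{k+1}\|^2\ge|S|/4$ whenever $t_K-t_{k+1}\le|S|/(4u\operatorname{cut}(S))$. The steps $\gamma_k$ over these $k<K$ sum to at least the stated minimum, and each is at least $\gamma_K$. Apply Lemma 5(i). □

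## 5. EXAMPLES

### 5.1 Lattices and Directed Rings

Let $W$ be the unit-weight Laplacian of a $d$-dimensional discrete torus, and use a small constant step $\gamma$. Under the hypotheses of Theorem 8 or 10, after the transient, a cube of side $R$ smaller than the side of the torus has variance of order $\gamma R^{d-1}$. The normalized Fourier mode of frequency $\omega\in[-\pi,\pi]^d$ has variance of order $\gamma|\omega|^2$. Both statements are uniform in the size of the torus, so the exponent of Hexner and Levine holds for this nonlinear dynamics.

Symmetry of $W$ cannot simply be dropped. On a directed ring, let $W=I-C$ with $C$ the cyclic shift, and take $f_i(x)=x^2/2$ and $\gamma<1$. The matrix $W$ is normal, and each eigenvalue $w$ satisfies $|w|^2=2\operatorname{Re}w$. Every nonconstant mode therefore has limiting variance

$$\frac{\sigma^2\gamma^2|w|^2}{1-|1-\gamma w|^2}=\frac{\sigma^2\gamma}{1-\gamma}.$$

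So $\operatorname{Var}x_S(k)$ tends to $\frac{\sigma^2\gamma}{1-\gamma}|S|(1-|S|/n)$, whatever the boundary of $S$.

### 5.2 Finite Variance Is Not Enough

For quadratic costs $M=0$, so Theorem 10 needs only finite variance. For other costs a stronger condition is necessary.

**Theorem 12.** There exist a cost $f$, with $10^{-5}\le f''\le1$ and bounded third derivative, and a symmetric noise law of finite variance, with the following property. For every integer $q\ge16$ there are an undirected ring with unit weights, an arc $S$ and a time $K$ such that (1), with $f_i=f$, $x(0)=0$, $v_c=0$ and constant step $1/q$, satisfies

$$\operatorname{cut}(S)=2,\qquad\operatorname{Var}x_S(K)\ge q.$$

*Proof.* Let $\ell=10^{-5}$ and $f'(x)=\ell x-(1-\ell)\log(1+e^{-x})$. Assumptions 1–3 hold with $u=1$, $\Lambda=4$ and $\gamma=1/q$. The derivative $f'$ differs by at most $\log2$ from the positively homogeneous function $g(x)=\min(\ell x,x)$.

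*Response to one large error.* Work on $\mathbb Z$, with $g$ in place of $f'$. Suppose that the only nonzero noise value is $v_i(k)=-s<0$. Then $x(k+1+m)=\gamma s\,WH_m(\cdot-i)$, where $H_0=e_0$ and

$$H_{m+1}(j)=\max_{a\in\{\ell,1\}}\Big[(1-2\gamma a)H_m(j)+\gamma a\big(H_m(j-1)+H_m(j+1)\big)\Big].$$

Consider a walker that chooses $a\in\{\ell,1\}$ at each step and then moves to each neighbor with probability $\gamma a$. By dynamic programming, $H_m(j)$ is its largest probability of being at $0$ after $m$ steps, starting from $j$.

Following Gurel-Gurevich et al. (2014), use $a=1$ until the walker hits $0$, and $a=\ell$ afterwards. Let $\rho\ge1$ be an integer, start from $|j|\le2\rho$, and run for $\tau$ steps, where $210\rho^2\le\gamma\tau\le1050\rho^2$. The walker ends in $[-\rho,\rho]$ unless one of three events occurs.

- It reaches distance $20\rho$ before hitting $0$. This has probability at most $1/10$.
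- It does neither within $\tau$ steps. The mean exit time is at most $20\rho^2/\gamma$, so this has probability at most $1/10$.
- It hits $0$ but ends outside $[-\rho,\rho]$. By Chebyshev's inequality, this has probability at most $2\ell\gamma\tau/\rho^2<1/20$.

So it ends in $[-\rho,\rho]$ with probability at least $3/4$.

Put $m_0=70q$. We claim that for some $c_1=c_1(q)>0$ and all integers $b\ge0$,

$$H_m(j)\ge c_1(3/4)^b\qquad\text{whenever }|j|\le2^b\text{ and }4^bm_0\le m\le4^{b+1}m_0.$$

The case $b=0$ involves finitely many positive numbers. To pass from $b$ to $b+1$, apply the preceding estimate with $\rho=2^b$ and $\tau=m-4^bm_0$.

Since $\log_4(4/3)<0.21$, we get $H_m(0)\ge c_2m^{-0.21}$ for large $m$. Azuma's inequality gives $H_m(j)\le e^{-j^2/(2m)}$, so $H_m(\lceil m^{0.55}\rceil)\le H_m(0)/2$ for large $m$. By Cauchy–Schwarz,

$$\mathcal D_m:=\sum_j\big(H_m(j+1)-H_m(j)\big)^2\ge\frac{H_m(0)^2}{4\lceil m^{0.55}\rceil}\ge c_3m^{-0.97}.$$

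Therefore $\sum_m\mathcal D_m=\infty$.

*Choice of the ring.* Choose $K$ with $2\gamma^2\sum_{m<K}\mathcal D_m\ge8q\,2^q$. Take a ring of $8K$ nodes, and let $S$ consist of $4K$ consecutive ones. For $\alpha=(i,k)$ with $k<K$, set

$$\Gamma_\alpha=\gamma\,\mathbf 1_S'WH_{K-k-1}(\cdot-i).$$

Since $H_m$ is supported in $[-m,m]$, the response does not wrap around the ring, and it meets at most one of the two boundary links. Hence

$$\sum_\alpha\Gamma_\alpha^2=2\gamma^2\sum_{m<K}\mathcal D_m\ge8q\,2^q.$$

*Choice of the noise.* Let $\psi_\alpha(t)$ be the mean of $x_S(K)$ when $v_\alpha$ is fixed at $t$. The recursion consists of $K$ Lipschitz steps, and $|f'-g|\le\log2$. So there is a constant $C_q$ such that

$$|\psi_\alpha(-s)-\psi_\alpha(0)-s\Gamma_\alpha|\le C_q$$

for all $\alpha$, all $s\ge0$ and every noise law with $\mathbb E|\nu|\le1$.

Choose $1\le s_{16}<s_{17}<\cdots$ such that $s_q|\Gamma_\alpha|\ge2C_q$ for all the nonzero $\Gamma_\alpha$ belonging to $q$. Let $\nu$ take each of the values $\pm s_q$ with probability $2^{-q}s_q^{-2}$, and the value $0$ otherwise. Then $\mathbb E\nu^2\le1$ and $\mathbb P(\nu=0)\ge1/2$.

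The centered variables $\psi_\alpha(v_\alpha)-\mathbb Ex_S(K)$ are projections of $x_S(K)$ onto mutually orthogonal subspaces. Thus

$$\operatorname{Var}x_S(K)\ge\sum_\alpha\operatorname{Var}\psi_\alpha(v_\alpha)\ge\sum_\alpha\mathbb P(\nu=0)\,\mathbb P(\nu=-s_q)\,\frac{s_q^2\Gamma_\alpha^2}{4}\ge q.\qquad\square$$

The steps after time $K$ play no role, so they can be continued as a Robbins–Monro sequence satisfying Assumption 3.

### 5.3 Discussion and Future Work

For Laplacian weights, a moment of order $22+8\sqrt{u/\ell}$ suffices and a moment of order two does not in general. We have not determined the exact threshold. We also do not know whether strong convexity is needed away from the optimum, or which nonsymmetric weights obey an area law. Finally, the theorems describe fluctuations about $\mathbb Ex(k)$. They do not bound the distance from this mean to the optimum.

## 6. CONCLUSION

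Exact conservation of the total under computation noise is the case $\operatorname{cut}(S)=0$ of a law that covers every group of agents. Under our assumptions, the covariance of the allocation is eventually comparable to $\sigma^2\gamma_kW$, with constants independent of the network. The weight matrix therefore determines, up to these constants, how much the share of each group fluctuates. The law can fail with communication noise, with directed weights, or with errors that have only a finite variance.

## REFERENCES

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cheng, A.Z.W. and Langbort, C. A feasible algorithm for distributed resource allocation with noisy communication and computation.

Fabian, V. (1968). On asymptotic normality in stochastic approximation. *Ann. Math. Statist.*, 39, 1327–1332.

Gurel-Gurevich, O., Peres, Y., and Zeitouni, O. (2014). Localization for controlled random walks and martingales. *Electron. Commun. Probab.*, 19. arXiv:1309.4512.

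Haque, S.U., Wang, Z., Zhang, Z., and Maguluri, S.T. (2026). How accurately can a Gaussian approximate stochastic approximation iterates? arXiv:2602.13906.

Hazra, A., Mukherjee, A., and Pradhan, P. (2024). Hyperuniformity in mass transport processes with center-of-mass conservation: some exact results. arXiv:2410.00613.

Hexner, D. and Levine, D. (2017). Noise, diffusion, and hyperuniformity. *Phys. Rev. Lett.*, 118, 020601.

Maire, R. and Chaix, L. (2025). Hyperuniformity and conservation laws in non-equilibrium systems. arXiv:2509.04242.

Naddaf, A. and Spencer, T. (1997). On homogenization and scaling limit of some gradient perturbations of a massless free field. *Comm. Math. Phys.*, 183, 55–84.

Otto, F. and Weber, H. (2015). Hölder regularity for a non-linear parabolic equation driven by space-time white noise. arXiv:1505.00809.

Wang, Z., Wang, Y., Narang, I., Wang, F., Wang, Y., and Maguluri, S.T. (2026). Constant-stepsize stochastic approximation: finite-time convergence, Gaussian approximation, and tail bounds. arXiv:2602.13960.

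Xiao, L. and Boyd, S. (2006). Optimal scaling of a gradient method for distributed resource allocation. *J. Optim. Theory Appl.*, 129, 469–488.

Zhang, Y. and Xie, Q. (2026). Steady-state convergence of stochastic approximation. arXiv:2609.14922.
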